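# Converse Theorems for Koopman-Based Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Koopman-based stabilization combines a lifted bilinear model, a proportional error bound and a linear matrix inequality (LMI). These conditions are known to be sufficient. This paper studies what they can certify when the dictionary is free. For a compact input set and an input matrix of full column rank at the origin, we show that they are also necessary: a compact set is certified by some dictionary if and only if it lies in the domain of attraction of an admissible, exponentially stabilizing $C^1$ feedback. A linear model of dimension $2n+m+1$ suffices. A larger bilinear model can have arbitrarily small error constants and predict the state arbitrarily well over a prescribed horizon. For one input, nondegenerate samples and small disturbances, the result extends to the direct and indirect data-driven LMIs, with a dictionary adapted to the samples. If drift and input uncertainties are instead confined to two independent convex sets, a geometric obstruction appears. For smooth single-input systems, a quadratic certificate of this kind exists if and only if the system has a suitable *no-return* control Lyapunov function. A globally stabilizable planar polynomial system fails this condition.

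## 1 Introduction

### 1.1 Koopman Operator and Exact Embeddings

The Koopman operator replaces nonlinear dynamics by linear dynamics of observables, so that linear design tools become available. Without inputs, converse theorems support this approach, since stability and contraction can be characterized by Koopman eigenfunctions or stable embeddings [11], [22], [5].

With inputs, exact finite-dimensional models are exceptional. Linear embeddings require special structure [8], [13], and bilinear embeddings require a finite-dimensional Lie algebra of vector fields [9]. A theory for general systems must therefore use approximate models.

### 1.2 Koopman Operator and Robust Data-Driven Control

Strässer et al. [17] bounded the approximation error proportionally to the lifted state and the input, and derived an LMI that stabilizes the original system. Kernel methods extend such bounds to the projection error [16]. Lin et al. [10] simplified the LMI and added process disturbances, in a direct and an indirect data-driven version. A set-membership design followed in [21], and [18] surveys the area.

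These results take the dictionary as given and assume that the design problem is feasible. Two questions remain.

- If the LMI is infeasible, can another dictionary succeed? Or are some stabilizable systems beyond the reach of every dictionary?
- Which ingredient is conservative? The discussion in [10, Remark 2 and Section 5.1] points to the quadratic Lyapunov function and asks whether feedback linear in the lifted state is enough. The limitations of quadratic functions found in [7] add to this concern.

### 1.3 Motivations and Contributions

We address both questions by quantifying over all dictionaries. Neither the quadratic Lyapunov function nor the linear feedback then restricts the certifiable sets under a joint error bound. What matters is how the error in the input channel is bounded. We prove three results.

- **Completeness (Theorem 1).** Suppose that the input set is compact, as in [10], [17], and that the input matrix has full column rank at the origin. Then the LMI of [10] certifies every admissible, exponentially stabilizing $C^1$ feedback on every compact subset of its domain of attraction, for a suitable dictionary. No invariant subspace or linearizability is assumed.
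- **Data (Theorem 2).** For one input, every certificate can be recovered by both data-driven LMIs of [10] from finitely many nondegenerate samples with small disturbances, after the dictionary is adapted to the samples.
- **Obstruction (Proposition 2 and Theorem 3).** If drift and input uncertainties range independently over convex sets, every convex Lyapunov function in the lifted space induces a no-return property along input vector fields. For smooth single-input systems, a nondegenerate form of this property characterizes the sets that have a quadratic certificate of this kind.

These are existence theorems. As with converse Lyapunov theorems, the constructions use the plant.

Section 2 collects definitions and tools. Sections 3 and 4 treat joint and separate bounds. Section 5 discusses the results, Section 6 gives two examples, and Section 7 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $M^\dagger$ is the pseudo-inverse of $M$. Gradients are columns, $D\Psi$ is the Jacobian, and $\mathcal L_f\Psi=D\Psi\,f$. Smooth means $C^\infty$.

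## 2 Mathematical Preliminaries

### 2.1 The Lifted System and Its Certificates

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb U, \tag{1}$$
where $f$ and $g=[g_1\ \cdots\ g_m]$ are $C^1$ and $f(0)=0$. The set $\mathbb U$ is either a compact neighborhood of $0$ or all of $\mathbb R^m$.

Let $\mathbb X$ be a compact neighborhood of the origin. A *dictionary* is an $\mathbb R^N$-valued map $\Psi$ that is $C^1$ near $\mathbb X$, with $\Psi(0)=0$ and $\|x\|\le\mathrm{const}\cdot\|\Psi(x)\|$ on $\mathbb X$. It *contains the state* if $x=C\Psi(x)$ for a matrix $C$. The bilinear model
$$\dot z=Az+B_0u+\sum_{i=1}^m u_iB_iz \tag{2}$$
has the residual $r(x,u)=\mathcal L_{f+gu}\Psi-A\Psi-B_0u-\sum_iu_iB_i\Psi$. The proportional error bound is
$$\|r(x,u)\|\le c_1\|\Psi(x)\|+c_2\|u\|\quad\text{on }\mathbb X\times\mathbb U. \tag{3}$$
The criterion of [10, Proposition 1] is
$$\begin{aligned}&AP+PA^\top+B_0L^\top+LB_0^\top+\nu\sum_iB_iPB_i^\top\\&\quad+\nu^{-1}cLL^\top+\tau^{-1}(\alpha c_1^2P^2+\beta c_2^2LL^\top)+\tau I\prec0,\end{aligned} \tag{4}$$
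where $P\succ0$, the scalars $c,\nu,\tau,\alpha,\beta$ are positive, and $\alpha^{-1}+\beta^{-1}=1$. For fixed scalars, it becomes an LMI by Schur complements. Put $H=P^{-1}$, $K=L^\top H$ and $V=\Psi^\top H\Psi$.

**Definition 1.** A *certificate* for a compact set $\mathbb K$ is a choice of $\mathbb X$, $\Psi$, matrices and scalars such that (3) and (4) hold,
$$\mathbb K\subset\{x\in\mathbb X:V<c\},\qquad\Omega:=\{x\in\mathbb X:V\le c\}\subset\operatorname{int}\mathbb X, \tag{5}$$
and $K\Psi(\Omega)\subset\operatorname{int}\mathbb U$.

The last two inclusions keep the closed loop in the set where (3) is valid. The following lemma restates the argument of [10], [17] in the form needed here.

**Lemma 1.** *Inequality (4) holds if and only if the quadratic form*
$$\begin{aligned}\mathcal Q(z,w,r)={}&2z^\top H\Big((A+B_0K)z+\sum_iB_iw_i+r\Big)\\&+\nu^{-1}\Big(c\|Kz\|^2-\sum_iw_i^\top Hw_i\Big)\\&+\tau^{-1}\big(\alpha c_1^2\|z\|^2+\beta c_2^2\|Kz\|^2-\|r\|^2\big)\end{aligned}$$
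*is negative definite. Under a certificate, $u=K\Psi(x)$ makes $\Omega$ invariant, and $V$ decays exponentially on $\Omega$.*

**Proof.** Maximizing over $w_i$ and $r$ and substituting $z=Pp$ gives the quadratic form of (4) in $p$. Along the closed loop, take $z=\Psi(x)$, $w_i=u_iz$ and $r=r(x,u)$. The last two lines of $\mathcal Q$ are nonnegative on $\Omega$, so $\dot V\le\mathcal Q\le-\mathrm{const}\cdot\|z\|^2$. ∎

### 2.2 Three Technical Lemmas

A *stabilizer* is a $C^1$ map $k$ from an open neighborhood of $0$ to $\operatorname{int}\mathbb U$, with $k(0)=0$, such that the origin of $\dot x=f+gk$ is locally exponentially stable. Its domain of attraction is denoted by $\mathbb D$.

**Lemma 2.** *For each stabilizer there is a smooth, proper, positive definite function $V_0$ on $\mathbb D$ with $\mathcal L_{f+gk}V_0<0$ on $\mathbb D\setminus\{0\}$. In suitable linear coordinates, $V_0=\|x\|^2$ near $0$. On compact subsets of $\mathbb D$, the function $V_0$ decays exponentially.*

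**Proof.** The converse Lyapunov theorem [20] gives a smooth proper strict Lyapunov function $V_1$ on $\mathbb D$. The closed-loop Jacobian is Hurwitz, so in suitable coordinates $\|x\|^2$ decays exponentially on a ball $\{\|x\|^2\le a\}\subset\mathbb D$. Choose $b>0$ with $\{V_1\le b\}$ in the interior of this ball.

Set $V_0=\chi_1(\|x\|^2)+\chi_2(V_1)$ with smooth $\chi_1,\chi_2$. Here $\chi_1(s)=s$ near $0$, $\chi_1'>0$ on $[0,a)$, and $\chi_1$ is constant beyond $a$. The function $\chi_2$ vanishes on $[0,b]$, has positive derivative beyond $b$, and is unbounded. ∎

The next lemma adapts the bilinear approximation argument of Sussmann [19].

**Lemma 3.** *Let $\mathbb U$ be compact and $\varepsilon_*,t_f,\nu>0$. There are a polynomial map $Y$ with $Y(0)=0$, a matrix $C_Y$ with $C_YY(x)=x$, and a system*
$$\dot y=\Lambda y+F_0u+\sum_iu_iF_iy,\qquad y(0)=Y(x(0)), \tag{6}$$
*with $\Lambda$ diagonal and $2\Lambda+\nu\sum_{i\ge1}F_iF_i^\top\prec0$, such that $\|C_Yy(t)-x(t)\|\le\varepsilon_*$. The estimate holds for every measurable $\mathbb U$-valued input and every $t\le t_f$ with $x([0,t])\subset\mathbb X$.*

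For a smooth vector field $g$ with flow $\varphi_s$ and a compact set $\Omega$, write $x\rightsquigarrow y$ if $y=\varphi_s(x)$ for some $s\ge0$ with $\varphi_{[0,s]}(x)\subset\Omega$. Call $g$ *nontrapping* on $\Omega$ if no forward orbit stays in $\Omega$ forever.

**Lemma 4.** *Let $g$ be smooth and nontrapping on $\Omega$. Let $a$ and $b$ be bounded functions on $\Omega$, upper and lower semicontinuous respectively, with $a(x)<b(y)$ whenever $x\rightsquigarrow y$. Then there is a smooth $h$ with $a<h<b$ and $\mathcal L_gh>0$ on $\Omega$.*

This is a smooth version of monotone interpolation in the sense of Nachbin [12]. The case of constant bounds is classical [4]. Lemmas 3 and 4 are proved in Appendices A and B.

## 3 Jointly Bounded Uncertainties

### 3.1 Problem Formulation

By Lemma 1, a certificate yields a stabilizer. We ask whether every stabilizer arises in this way.

The bound (3) confines the lifted velocity to a ball, whereas a Lyapunov inequality confines it to a half-space. A large ball approximates a half-space, as in the definition of the logarithmic norm [14]. The difficulty is that one ball must contain the residuals for *all* inputs in $\mathbb U$, while the Lyapunov inequality holds only for $u=k(x)$. We overcome it by making the input-channel error almost orthogonal to the lifted state.

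### 3.2 Main Results for Bounded Inputs

**Proposition 1.** *Let $\Psi$ be a dictionary, $k=K\Psi$ and $E=\mathcal L_g\Psi-B_0$. Let $\delta,\gamma,\kappa>0$ satisfy $\|K\|\le\kappa$, $2\gamma\kappa<\delta$ and*
$$\Psi^\top\mathcal L_{f+gk}\Psi\le-2\delta\|\Psi\|^2\quad\text{on }\mathbb X. \tag{7}$$
*Assume one of the following.*

*(a) $\|E\|\le\gamma$ on $\mathbb X$.*

*(b) $\mathbb U$ is compact, $E(0)=0$, and $\|E^\top\Psi\|\le\gamma\|\Psi\|$ on $\mathbb X$.*

*Then, for every $c>0$, conditions (3) and (4) hold with $A=-aI-B_0K$, $B_1=\dots=B_m=0$, $P=I$, $L=K^\top$ and suitable scalars.*

**Proof.** We first split $E=E'+E''$ so that
$$\Psi^\top E'=0,\qquad\|E'\|=O(\|\Psi\|),\qquad\|E''\|\le\gamma .$$
Where $\|E\|\le\gamma$, take $E'=0$. This covers case (a). In case (b), the remaining points are bounded away from the origin, and there we take $E''=\Psi\Psi^\top E/\|\Psi\|^2$.

The residual is
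$$r=a\Psi+v+E''(u-k),\qquad v:=\mathcal L_{f+gk}\Psi+E'(u-k).$$
In both cases, $\|v\|\le\ell\|\Psi\|$ on $\mathbb X\times\mathbb U$ for some $\ell$, and $\Psi^\top v\le-2\delta\|\Psi\|^2$. For $a>\max\{\delta,\ell^2/(2\delta)\}$,
$$\|a\Psi+v\|^2\le(a^2-4a\delta+\ell^2)\|\Psi\|^2\le(a-\delta)^2\|\Psi\|^2 .$$
Thus (3) holds with $c_1=a-\delta+\gamma\kappa$ and $c_2=\gamma$.

Choose $\tau=c_1+c_2\kappa$, $\alpha=\tau/c_1$ and $\beta=\tau/(c_2\kappa)$. The left side of (4) is at most
$$(-2a+2\tau+\nu^{-1}c\kappa^2)I=(-2\delta+4\gamma\kappa+\nu^{-1}c\kappa^2)I,$$
which is negative definite for large $\nu$. ∎

**Theorem 1.** *Let $\mathbb U$ be compact and $\operatorname{rank}g(0)=m$. A compact set $\mathbb K$ has a certificate if and only if it lies in the domain of attraction of a stabilizer.*

*For every such stabilizer $k$, the dictionary can be chosen to contain the state and to satisfy $K\Psi=k$ on $\mathbb X$. In addition, either of the following can be imposed.*

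*(a) $N=2n+m+1$, $P=I$ and $B_1=\dots=B_m=0$.*

*(b) For prescribed $\varepsilon_*,t_f>0$, one has $c_1,c_2\le\varepsilon_*$, and the solution of (2) from $z(0)=\Psi(x(0))$ satisfies $\|Cz(t)-x(t)\|\le\varepsilon_*$. This holds for every measurable $\mathbb U$-valued input and every $t\le t_f$ with $x([0,t])\subset\mathbb X$.*

**Proof.** Given a certificate, Lemma 1 shows that $K\Psi$ is a stabilizer on $\{x\in\mathbb X:V<c\}$ that attracts this set.

Conversely, let $\mathbb K\subset\mathbb D$ and take $V_0$ from Lemma 2. Choose $c_0>\max_{\mathbb K}V_0$, and put $\mathbb X=\{V_0\le c_0+1\}$ and $R_0=\sqrt{V_0}$.

*Step 1: a lifting with orthogonal input error.* Let $G=g(0)$ and
$$\Gamma(x)=I+G(G^\top G)^{-1}(g(x)-G)^\top .$$
Then $\Gamma(0)=I$ and $G^\top\Gamma=g^\top$. Since $\|\nabla R_0\|=1$ near the origin, there is $M>0$ with $\|\Gamma\nabla R_0\|\le1+MR_0$ on $\{0<V_0\le c_0+2\}$. Define
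$$R=\frac{R_0}{1+MR_0},\quad\omega=\Gamma\nabla R,\quad\psi=R\,\omega,\quad\phi=R\sqrt{1-\|\omega\|^2}, \tag{8}$$
with $\psi(0)=0$ and $\phi(0)=0$. Away from the origin, $\|\omega\|\le(1+MR_0)^{-1}<1$, so $\psi$ and $\phi$ are $C^1$ there.

Near the origin, $\psi=\Gamma(x)x/(1+M\|x\|)^3$, which is $C^1$ with $D\psi(0)=I$. Also,
$$\|\omega\|^2=\frac{\|\Gamma(x)x\|^2}{\|x\|^2(1+M\|x\|)^4}.$$
Because $\Gamma-I=O(\|x\|)$, this function is $1+O(\|x\|)$ and has a bounded gradient. The bound on $\|\omega\|$ gives $1-\|\omega\|^2\ge M\|x\|$ for small $x$. Hence $\phi=O(\|x\|^{3/2})$ and $\nabla\phi=O(\|x\|^{1/2})$, so $\phi$ is $C^1$ with $\nabla\phi(0)=0$.

By construction, $\|\psi\|^2+\phi^2=R^2$. Differentiating along $g$ gives
$$\psi^\top\mathcal L_g\psi+\phi\,\mathcal L_g\phi=R\,\nabla R^\top g=\psi^\top G. \tag{9}$$

*Step 2: proof of (a).* Let $K_0=Dk(0)$ and $\Xi=(x-\psi,\ k-K_0\psi)$. Then $\Xi(0)=0$ and $D\Xi(0)=0$. For small $\varepsilon>0$, set
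$$\Psi=(\psi,\phi,\varepsilon\Xi),\qquad B_0=\begin{bmatrix}G\\0\end{bmatrix}.$$
This dictionary has dimension $2n+m+1$ and contains the state. Moreover, $k=K\Psi$ with $\|K\|=O(\varepsilon^{-1})$.

We have $E(0)=0$, and (9) gives
$$\Psi^\top E=\varepsilon^2\,\Xi^\top\mathcal L_g\Xi .$$
Thus $\|E^\top\Psi\|\le\gamma\|\Psi\|$ with $\gamma=O(\varepsilon^2)$. On $\mathbb X$, the function $R^2$ decays exponentially along the closed loop, and the block $\varepsilon\Xi$ contributes $O(\varepsilon^2)\|x\|^2$ to (7). So (7) holds with $\delta$ independent of small $\varepsilon$.

Since $\gamma\|K\|=O(\varepsilon)$, Proposition 1(b) applies. Take $c=c_0/(1+M\sqrt{c_0})^2$. As $V=R^2+\varepsilon^2\|\Xi\|^2$, condition (5) holds for small $\varepsilon$.

*Step 3: proof of (b).* Fix the certificate of Step 2. Since (4) is strict, we may increase $c_1,c_2$ slightly, so that (3) holds even with $c_1-\iota$ and $c_2-\iota$ for some $\iota>0$. Take the predictor (6) for the given $\varepsilon_*,t_f$ and the multiplier $\nu$.

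Let $\hat\Psi$ be a polynomial map that is $C^1$-close to $\Psi$ on $\mathbb X$. Append to $Y$ the components of $\mathcal L_f\hat\Psi$ and $\mathcal L_{g_i}\hat\Psi-\mathcal L_{g_i}\hat\Psi(0)$, and give them the decoupled dynamics $\dot y=-y$ in (6). The enlarged matrices $\Lambda,F_i$ do not depend on $\hat\Psi$, and $2\Lambda+\nu\sum_{i\ge1}F_iF_i^\top\preceq-\lambda I$ for some $\lambda>0$. For constant matrices $\hat B,J_i$,
$$\mathcal L_{f+gu}\hat\Psi=\hat Bu+\Big(J_0+\sum_iu_iJ_i\Big)Y .$$

For $\theta,\sigma\in(0,1]$, define $\tilde\Psi=(\theta\Psi,\ \Psi,\ \theta\sigma Y)$. Write a vector of the new lifted space as $\tilde z=(\theta z,\ z+e,\ \theta y)$, and use the model
$$\begin{aligned}\dot z&=Az+B_0u,\\ \dot z+\dot e&=-be+\hat Bu+\sigma^{-1}\Big(J_0+\sum_iu_iJ_i\Big)y,\\ \dot y&=\Lambda y+\sigma F_0u+\sum_iu_iF_iy.\end{aligned} \tag{10}$$
The output $\sigma^{-1}C_Yy$ equals $x$ at $\tilde z=\tilde\Psi(x)$ and has the required prediction accuracy.

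At $\tilde z=\tilde\Psi(x)$ we have $e=0$. The residual is therefore independent of $b$ and equals
$$\big(\theta r,\ \ \mathcal L_{f+gu}(\Psi-\hat\Psi),\ \ \theta\sigma r_Y\big),$$
where $r_Y=O(\|x\|+\|u\|)$ is the residual of (6). Given $\theta$, choose first $\hat\Psi$ close to $\Psi$ and then $\sigma$ small. The slack $\iota$ absorbs the last two blocks, so (3) holds with constants $\theta c_1$ and $\theta c_2$.

It remains to choose $\theta$ independently of $\hat\Psi$ and $\sigma$. Keep $c,\nu,\alpha,\beta$, and set
$$\tilde\tau=\theta^2\tau,\qquad\tilde K\tilde z=Kz,\qquad\tilde z^\top\tilde H\tilde z=\|z\|^2+\theta\|e\|^2+\theta\|y\|^2 .$$
Restrict the form $\tilde{\mathcal Q}$ of Lemma 1 to $e=0$, and write its residual argument as $\theta(r,r',r'')$. The form is strictly concave in $(w,r',r'')$, and its maximum over these variables is at most
$$\begin{aligned}&\mathcal Q(z,0,r)-\theta\lambda\|y\|^2+2\theta\sigma\,y^\top F_0Kz\\&\qquad+\theta^2\tau\|y\|^2+\theta^2\tau^{-1}\alpha c_1^2(\|z\|^2+\|y\|^2).\end{aligned}$$
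This is negative definite for small $\theta$, uniformly in $\sigma\le1$ and $\hat\Psi$.

Fix such a $\theta$ with $\theta c_1,\theta c_2\le\varepsilon_*$, and then fix $\hat\Psi$ and $\sigma$. The new Lyapunov function is $V+\theta\sigma^2\|Y\|^2$, so (5) persists if $\sigma$ is small enough.

Finally, $b$ enters $\tilde{\mathcal Q}$ only through $-2\theta b\|e\|^2$. By Finsler's lemma, a form that is negative definite on $\{e=0\}$ becomes negative definite after a large multiple of $\|e\|^2$ is subtracted. Hence (4) holds for large $b$. ∎

**Remark 1.** The model in (a) is built for certification and is generally a poor predictor. In (b), prediction and certification are carried by different blocks, and the matrices may be large and ill-conditioned. Thus small values of $c_1,c_2$ cannot be interpreted apart from the scaling of the dictionary.

### 3.3 Main Results for Direct and Indirect Data-Driven Control

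So far the model matrices were chosen freely. We now require them to come from data. As in [10, Theorems 1 and 2], let $m=1$.

The samples satisfy $\dot x_j=f(x_j)+g(x_j)u_j+\bar d_j$ for $j=0,\dots,T-1$. Let $W_0$, $Z_1$ and $D_0$ have the columns
$$(\Psi(x_j),u_j,u_j\Psi(x_j)),\qquad D\Psi(x_j)\dot x_j,\qquad D\Psi(x_j)\bar d_j,$$
and assume $D_0D_0^\top\preceq\Delta\Delta^\top$. A model $\mathbf Z^\top=[A\ B_0\ B_1]$ is *consistent* if $D=Z_1-\mathbf Z^\top W_0$ satisfies $DD^\top\preceq\Delta\Delta^\top$. The least-squares model is $\hat{\mathbf Z}^\top=Z_1W_0^\dagger$.

Let $\mathbf R$ be the sum of the terms in the second line of (4), and define
$$\mathcal M(\mathbf Z)=\begin{bmatrix}AP+PA^\top+B_0L^\top+LB_0^\top+\mathbf R&-B_1P\\-PB_1^\top&-\nu^{-1}P\end{bmatrix},\qquad\mathcal N=\begin{bmatrix}P&0\\L^\top&0\\0&-P\end{bmatrix}.$$
Then (4) means $\mathcal M(\mathbf Z)\prec0$. After Schur complements, the direct and indirect conditions of [10] read
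$$\mathcal M(\hat{\mathbf Z})+\mu\,\mathcal N^\top(W_0W_0^\top)^{-1}\mathcal N+\mu^{-1}\operatorname{diag}(\mathbf Q,0)\prec0, \tag{11}$$
$$\mathcal M(\hat{\mathbf Z})+(\mu/\rho)\,\mathcal N^\top\mathcal N+\mu^{-1}\operatorname{diag}(\Delta\Delta^\top,0)\prec0. \tag{12}$$
Here $\mu>0$, $\mathbf Q=\Delta\Delta^\top-Z_1(I-W_0^\dagger W_0)Z_1^\top$, and $\rho>0$ depends only on $W_0$.

**Assumption 1.** The points $x_j\in\mathbb X$ are distinct, the vectors $f(x_j)$ and $g(x_j)$ are linearly independent for each $j$, and the samples contain $N+1$ disjoint pairs with unequal inputs within each pair.

**Theorem 2.** *Let $m=1$. Fix a certificate for $\mathbb K$ and sample pairs $(x_j,u_j)$ satisfying Assumption 1. After an arbitrarily small increase of $c_1,c_2$ and an arbitrarily small uniform change of the dictionary, $W_0$ has full row rank and there is $\delta_0>0$ with the following property. Whenever $\|\Delta\|\le\delta_0$ and $D_0D_0^\top\preceq\Delta\Delta^\top$:*

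*(a) The original model and the least-squares model are consistent.*

*(b) Every consistent model forms a certificate for $\mathbb K$ with the original $P$ and $L$.*

*(c) Both (11) and (12) hold with these $P$ and $L$ for some $\mu>0$.*

**Proof.** Increase $c_1,c_2$ slightly to create slack in (3). Condition (5) and the input condition persist under small uniform changes of $\Psi$. All changes below are supported near the points $x_j$. These points are nonzero, so $\|\Psi\|$ is bounded below there.

First, $\det(W_0W_0^\top)$ is a polynomial in the values $\Psi(x_j)$. It is nonzero when the $N+1$ pairs are assigned the zero vector and the $N$ unit vectors. A $C^1$-small change of $\Psi$ therefore gives full row rank and leaves some slack in (3).

Next we remove the residual at the samples. By linear independence, there is a matrix $M_j$ with
$$M_j(f(x_j)+g(x_j)u)=-r(x_j,u)\quad\text{for all }u .$$
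Since $\int_0^1ds/s=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond $\varepsilon$, and satisfies $s|\chi'(s)|\le\varepsilon$. Add $\chi(\|x-x_j\|)M_j(x-x_j)$ to $\Psi$ for each $j$.

This leaves $W_0$ unchanged and makes the residual vanish at each $x_j$. Near $x_j$, the new residual is
$$(1-\chi)\,r(x,u)+o(1)(1+|u|)\qquad(\varepsilon\to0).$$
So (3) still holds with slack.

For the original model we now have $Z_1=\mathbf Z^\top W_0+D_0$ exactly. Hence $\hat{\mathbf Z}^\top=\mathbf Z^\top+D_0W_0^\dagger$ and $0\preceq\mathbf Q\preceq\Delta\Delta^\top$, which gives (a).

Every consistent model lies within $2\|\Delta\|\|W_0^\dagger\|$ of $\mathbf Z$. The slack in (3) and the strictness of (4) give (b) for small $\delta_0$. Since $\mathcal M(\mathbf Z)\prec0$, choosing first $\mu$ and then $\delta_0$ small gives (c). ∎

**Remark 2.** The adapted dictionary still bounds the state, which is all that Lemma 1 needs, but it may no longer contain the state. Theorem 2 does not claim that least squares succeeds with a dictionary fixed in advance.

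## 4 Separately Bounded Uncertainties

### 4.1 Problem Formulation

For $\mathbb U=\mathbb R^m$, the bound (3) is equivalent to two separate bounds:
$$\|\mathcal L_f\Psi-A\Psi\|\le c_1\|\Psi\|,\qquad\big\|\mathcal L_g\Psi-B_0-[B_1\Psi\ \cdots\ B_m\Psi]\big\|\le c_2 . \tag{13}$$
To isolate the effect of this separation, we allow uncertainty sets of any convex shape and any convex Lyapunov function.

**Definition 2.** A *separated certificate* for $\mathbb K$ consists of a dictionary on some $\mathbb X$, compact convex sets $\mathcal A\subset\mathbb R^{N\times N}$ and $\mathcal B\subset\mathbb R^{N\times m}$, a convex positive definite $W\in C^1(\mathbb R^N)$, and a level $c>0$. We require (5) for $V=W\circ\Psi$, the inclusions
$$\mathcal L_f\Psi(x)\in\mathcal A\Psi(x),\qquad\mathcal L_g\Psi(x)\in\mathcal B\qquad(x\in\Omega), \tag{14}$$
and, for all $z\ne0$, $A'\in\mathcal A$ and $B'\in\mathcal B$,
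$$\nabla W(z)^\top B'=0\ \Longrightarrow\ \nabla W(z)^\top A'z<0. \tag{15}$$

Any controller that makes $\dot W$ negative along $\dot z=A'z+B'u$ for all $(A',B')$ implies (15). This includes nonlinear controllers and controllers scheduled on $A'$ and $B'$.

A certificate with $\mathbb U=\mathbb R^m$ is a separated certificate. Take $W=z^\top Hz$ and
$$\begin{aligned}\mathcal A&=\{A+\Delta_1:\|\Delta_1\|\le c_1\},\\ \mathcal B&=\{B_0+[B_1w\ \cdots\ B_mw]+\Delta_2:w^\top Hw\le c,\ \|\Delta_2\|\le c_2\}.\end{aligned}$$
Then (14) follows from (13). Lemma 1 with $w_i=(Kz)_iw$ and $r=\Delta_1z+\Delta_2Kz$ gives $z^\top H(A'+B'K)z<0$, and hence (15).

The next definition does not mention a dictionary.

**Definition 3.** Let $V$ be $C^1$ near $\mathbb X$ and positive definite on $\mathbb X$, and let (5) hold. We call $V$ a *no-return function* for $\mathbb K$ with margin $\delta\ge0$ if, for every $x\in\Omega\setminus\{0\}$ with $\mathcal L_fV(x)\ge-\delta V(x)$, there is a constant $v\in\mathbb R^m$ such that:

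- (N1) $\mathcal L_{gv}V(x)>0$.
- (N2) Along the forward orbit of $gv$ from $x$, the function $V$ stays strictly above $V(x)$ at positive times until the orbit leaves $\Omega$.
- (N3) The vector field $gv$ is nontrapping on $\Omega$.

Condition (N1) is the usual control Lyapunov property. Conditions (N2) and (N3) are global.

Every set $\{x\in\mathbb X:V\le c'\}$ with $0\le c'\le c$ is then connected. Otherwise, a relatively open and closed part of it that misses the origin would contain a local minimizer of $V$, contrary to (N1).

### 4.2 Main Results for Separated Models

**Proposition 2.** *For any number of inputs, the function $V=W\circ\Psi$ of a separated certificate is a no-return function with margin $0$. If $W$ is quadratic, it has a positive margin.*

**Proof.** Put $\delta=0$ in general. For quadratic $W$, compactness gives $\delta>0$ such that the conclusion of (15) improves to $\nabla W(z)^\top A'z<-\delta W(z)$.

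Let $x\in\Omega\setminus\{0\}$ satisfy $\mathcal L_fV(x)\ge-\delta V(x)$, and put $p=\nabla W(\Psi(x))$. By (14) and (15), the compact convex set $\{B'^\top p:B'\in\mathcal B\}$ misses the origin. So there is $v$ with $p^\top B'v\ge1$ for all $B'\in\mathcal B$. Define
$$\ell(y)=V(x)+p^\top(\Psi(y)-\Psi(x)).$$
By convexity, $\ell\le V$, with equal values and gradients at $x$. By (14), $\mathcal L_{gv}\ell\ge1$ on all of $\Omega$. Since $\ell$ is bounded on $\Omega$, conditions (N1)–(N3) follow. ∎

For one input, there is no other obstruction.

**Theorem 3.** *Let $m=1$, and let $f$ and $g$ be smooth. For a compact set $\mathbb K$, the following are equivalent.*

*(a) $\mathbb K$ has a separated certificate with quadratic $W$.*

*(b) $\mathbb K$ has a separated certificate with $W=\|z\|^2$, a dictionary of dimension at most $2n+2$ that contains the state, and a gain $K$ such that $z^\top(A'+B'K)z<0$ for all $z\ne0$ and $(A',B')\in\mathcal A\times\mathcal B$.*

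*(c) $\mathbb K$ has a smooth no-return function with positive margin and positive definite Hessian at the origin.*

**Proof.** Clearly (b) implies (a).

Assume (a). Replace $\Psi$ by a $C^1$-close polynomial map that vanishes at $0$, lower $c$ slightly, and enlarge $\mathcal A,\mathcal B$ by small balls. This preserves (5) and (14), and by compactness it preserves (15). The Jacobian $D\Psi(0)$ is injective, so $V$ has a positive definite Hessian at $0$. Proposition 2 gives (c).

Assume (c), and write the margin as $4\delta$. Fix $c'$ with $\max_{\mathbb K}V<c'<c$, and let $\mathbb X'=\{x\in\mathbb X:V\le c'\}$.

*Step 1: reduction.* It suffices to find a gain $K$ and a dictionary containing the state, with $\|\Psi\|^2$ arbitrarily close to $V$ on $\mathbb X'$, such that for some $\delta'>0$
$$\Psi(x)^\top\big(\mathcal L_f\Psi(x)+\mathcal L_g\Psi(y)K\Psi(x)\big)\le-\delta'\|\Psi(x)\|^2\qquad(x,y\in\mathbb X'). \tag{16}$$
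Indeed, for $x\ne0$ put
$$A_x=\frac{\mathcal L_f\Psi\,\Psi^\top}{\|\Psi\|^2}-a\Big(I-\frac{\Psi\Psi^\top}{\|\Psi\|^2}\Big).$$
The first term is bounded, and $A_x\Psi(x)=\mathcal L_f\Psi(x)$. Split $z$ into $z_1$ parallel and $z_2$ orthogonal to $\Psi(x)$. By (16), with $M$ independent of $x,y,a$,
$$z^\top(A_x+\mathcal L_g\Psi(y)K)z\le-\delta'\|z_1\|^2+M\|z_1\|\|z_2\|+(M-a)\|z_2\|^2 .$$
For large $a$ this is at most $-\delta'\|z\|^2/2$. Let $\mathcal A$ and $\mathcal B$ be the closed convex hulls of the matrices $A_x$ and $\mathcal L_g\Psi(y)$. With a level between $\max_{\mathbb K}V$ and $c'$, this gives (b).

Define
$$S_i=\{x\in\Omega\setminus\{0\}:\mathcal L_fV\ge-i\delta V\},\qquad S_i^\pm=S_i\cap\{\pm\mathcal L_gV>0\}.$$
If $S_4$ is empty, let $2Q$ be the Hessian of $V$ at $0$. Then $K=0$ and the $C^1$ dictionary $\big(Q^{1/2}x\sqrt{V/(x^\top Qx)},\ \varepsilon x\big)$ satisfy (16) for small $\varepsilon$.

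Otherwise $g$ or $-g$ is nontrapping on $\Omega$. Then both are, since a trapped half-orbit has an invariant limit set in $\Omega$. By (N1) and (N2), $S_4=S_4^+\cup S_4^-$, and for $x\rightsquigarrow y$ with $x\ne y$,
$$x\in S_4^+\Rightarrow V(x)<V(y),\qquad y\in S_4^-\Rightarrow V(y)<V(x). \tag{17}$$

*Step 2: a tube around the orbit through the origin.* By Sard's theorem, lower $c$ slightly, keeping $c>c'$, so that it is a regular value of $s\mapsto V(\varphi_s(0))$.

Near the origin, $\Sigma=\{\mathcal L_gV=0\}$ is a hypersurface transverse to $g$. The Morse lemma gives coordinates $\eta\in\mathbb R^{n-1}$ on $\Sigma$ with $V=\|\eta\|^2$. For small $\eta_0$ there is a flow box
$$\mathcal T=\{\varphi_s(\eta):s_-<s<s_+,\ \|\eta\|<2\eta_0\}$$
whose ends lie outside $\Omega$, and in which each line $\eta=\mathrm{const}$ meets $\Omega$ in an interval around $s=0$. If $x\rightsquigarrow y$ and one of these points is in $\mathcal T$, then both lie on the same line.

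By Taylor's formula, for small $\eta_0$,
$$V=\|\eta\|^2+q^2\quad\text{on }\mathcal T,$$
where $q$ is $s$ times a smooth positive function. Choose $q_0>0$ so small that $\{|q|<2q_0\}$ lies in $\operatorname{int}\Omega$ and $\mathcal L_gq>0$ there. From a point of this set, $q$ is larger at all later points of its line and smaller at all earlier points.

The function $\mathcal L_fV+3\delta V$ vanishes to second order at $0$. By (N1), it is at most $-\delta\|\eta\|^2$ on $\Sigma$. On $\mathcal T$ it is therefore at most $-\delta\|\eta\|^2+O(|q|(|q|+\|\eta\|))$. Hence, for some $\gamma>0$,
$$|q|\ge\gamma\|\eta\|\quad\text{on }S_3\cap\mathcal T. \tag{18}$$
Moreover, $\pm q>0$ on $S_3^\pm\cap\mathcal T$, as one sees by applying (17) to the point of $\Sigma$ on the same line.

Let $\chi(\eta)\in[0,1]$ be smooth, equal to $1$ near $0$, and supported in $\{\|\eta\|\le\eta_0/2\}$. Put $\Phi=\chi(\eta)\eta$ on $\mathcal T$ and $\Phi=0$ elsewhere. Then $\Phi$ is smooth near $\Omega$ and $\mathcal L_g\Phi=0$. Let
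$$R=\sqrt{V-\|\Phi\|^2}.$$

Take a smooth even function $\zeta$ that is nondecreasing on $[0,\infty)$, zero near $0$, and equal to $1$ on $[\gamma/2,\infty)$. On $\mathcal T$ define
$$h_0=\operatorname{sgn}(q)\sqrt{q^2+\zeta(q/\|\eta\|)(1-\chi^2)\|\eta\|^2}.$$
This function equals $q$ near every point where $\eta=0$ or $q=0$, so it is smooth. It satisfies $\partial h_0/\partial q>0$ and $|h_0|\le R$. By (18), it equals $\pm R$ on $S_3^\pm\cap\mathcal T$. Extend it by $\pm R$ to the rest of $S_3^\pm$.

*Step 3: a globally increasing observable.* Put
$$E_0=\{|q|\le q_0,\ \|\eta\|\le\eta_0\},\qquad E_1=E_0\cup S_2 .$$
The set $E_1$ is compact. On a neighborhood of it in $\Omega$, the function $h_0$ is smooth, $\mathcal L_gh_0>0$ and $|h_0|\le R$.

Let $\underline h=\overline h=h_0$ on $E_1$. Elsewhere in $\Omega$, let $\underline h=-R$ and $\overline h=R$. These functions are upper and lower semicontinuous, respectively. We claim that
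$$\underline h(x)<\overline h(y)\qquad\text{if }x\rightsquigarrow y,\ x\ne y. \tag{19}$$

Suppose first that $x\in E_0\cup S_2^+$.

- If $x\in\mathcal T$, then $q(x)<q(y)$, by the choice of $q_0$ or by (17). Thus $\underline h(x)=h_0(x)<h_0(y)\le\overline h(y)$.
- If $x\notin\mathcal T$, then (17) gives $V(x)<V(y)$ and excludes $y\in S_2^-$. Thus $\underline h(x)=\sqrt{V(x)}<\sqrt{V(y)}=\overline h(y)$.

The case $y\in E_0\cup S_2^-$ is symmetric. In the remaining case, $\underline h(x)=-R(x)<0<R(y)=\overline h(y)$. This proves (19).

Lemma 4 with constant bounds gives a smooth $\vartheta$ with $\mathcal L_g\vartheta>0$ on $\Omega$. After scaling $\vartheta$ down, we have
$$\overline h(y)-\underline h(x)\ge\vartheta(y)-\vartheta(x)\qquad\text{whenever }x\rightsquigarrow y. \tag{20}$$
To see this, consider first short orbit segments. If one endpoint is in $E_1$, the left side is at least $h_0(y)-h_0(x)$, which is at least a fixed positive multiple of the flow time. If neither endpoint is in $E_1$, the left side is $R(x)+R(y)$, which has a positive lower bound. The segments whose flow time is at least a fixed positive number form a compact family, and there (19) gives a positive lower bound.

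For $\sigma>0$, apply Lemma 4 to $\underline h-\vartheta-\sigma$ and $\overline h-\vartheta+\sigma$, and add $\vartheta$. This gives a smooth $h_\sigma$ with
$$\mathcal L_gh_\sigma\ge\mathcal L_g\vartheta,\qquad|h_\sigma|<R+\sigma\ \text{ on }\Omega,\qquad|h_\sigma-h_0|<\sigma\ \text{ on }E_1 .$$

The compact set $S_1\cup\{R=0\}$ lies in the interior of $E_1$ relative to $\Omega$. Choose a smooth cutoff $\xi\in[0,1]$ that equals $1$ near this set and has $\Omega\cap\operatorname{supp}\xi\subset E_1$. Let $R_*>0$ be a lower bound for $R$ on $\Omega\cap\operatorname{supp}(1-\xi)$, and set
$$h=\xi h_0+(1-\xi)\frac{h_\sigma}{1+\sigma/R_*}.$$
The terms of $\mathcal L_gh$ that contain $\mathcal L_g\xi$ sum to $O(\sigma)$. For small $\sigma$ we obtain
$$\min_\Omega\mathcal L_gh>0,\qquad|h|\le R\ \text{ on }\Omega,\qquad h^2=R^2\ \text{ near }S_1\cup\{0\}. \tag{21}$$

*Step 4: the dictionary.* The function $\Theta=R^2-h^2$ is smooth and nonnegative in $\operatorname{int}\Omega$. Hence $\|\nabla\Theta\|=O(\sqrt\Theta)$ on $\mathbb X'$. Put $\phi=\sqrt{\Theta+\varepsilon^2}-\varepsilon$. Then $\phi^2-\Theta$ is $O(\varepsilon)$ in $C^1(\mathbb X')$ and vanishes on a fixed neighborhood of the origin.

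By (21), there is a smooth $\xi_1\ge0$ that equals $1$ on $S_1\cup\{0\}$ and satisfies $\xi_1\Theta=0$ on $\Omega$. Define
$$k=-\kappa\,\xi_1h,\qquad\Psi=(h,\ \Phi,\ \phi,\ \varepsilon x,\ \varepsilon k).$$
This dictionary has dimension $2n+2$ and contains the state. Also $k=K\Psi$ for some $K$, and $\|\Psi\|^2\to V$ uniformly as $\varepsilon\to0$.

Since $\mathcal L_g\Phi=0$ and $\phi k=0$, the left side of (16) equals
$$\tfrac12\mathcal L_fV(x)-\kappa\,\xi_1(x)h(x)^2\mathcal L_gh(y)+O(\varepsilon)\|x\|^2$$
for fixed $\kappa$. The middle term is nonpositive. Outside $S_1$, the first term is at most $-\delta V(x)/2$. On $S_1$, (18) gives $h^2=R^2\ge\gamma^2V/(1+\gamma^2)$. Choosing first $\kappa$ large and then $\varepsilon$ small proves (16). ∎

**Remark 3.** The set $\mathcal A$ constructed above is not a norm ball. For the particular inequality (4) with $\mathbb U=\mathbb R$, condition (c) is necessary, but we do not claim that it is sufficient.

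## 5 Discussions on the Proposed Results

### 5.1 Role of the Input Channel

Suppose that $\mathbb U$ contains the ball of radius $\bar u$. Comparing the residuals at $u$ and $-u$ shows that (3) implies (13), with $c_2$ replaced by
$$c_2+c_1\max_{\mathbb X}\|\Psi\|/\bar u .$$
If $\mathbb K$ has no no-return function, this replacement destroys every certificate for $\mathbb K$. Theorem 1 can reach such sets only because part of the input-channel error is charged to $c_1\|\Psi\|$.

Another way around the obstruction is to integrate the input. This device is known from robust linear control [2].

**Corollary 1.** *Let $k$ be a stabilizer of (1) with domain of attraction $\mathbb D$. For the extended system $\dot x=f+gu$, $\dot u=v$, with unconstrained input $v\in\mathbb R^m$, every compact subset of $\mathbb D\times\mathbb R^m$ has a certificate with a linear lifted model.*

**Proof.** Take $V_0$ from Lemma 2, put $e=u-k(x)$, and let
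$$\Psi=\big(\sqrt{V_0}\,x/\|x\|,\ \varepsilon x,\ \varepsilon k,\ e\big).$$
Let $\mathbb X=\{V_0+\|e\|^2\le c+1\}$, with $c$ so large that (5) holds for small $\varepsilon$. The lifted input matrix is constant, so we may take $E=0$.

Under $v=-\kappa e$ and for small $\varepsilon$, the left side of (7) is at most
$$-\delta_1\|x\|^2+M\|x\|\|e\|+(M-\kappa)\|e\|^2,$$
with $\delta_1,M>0$ independent of $\kappa$. For large $\kappa$, Proposition 1(a) applies. ∎

### 5.2 Comparison with Existing Works

**Sufficiency and necessity.** The closest results are [10, Proposition 1] and [17, Theorem 6], which prove sufficiency for a given dictionary. Theorem 1 supplies the converse of the former. Converses based on exact embeddings [5], [22] concern contracting dynamics, and the stabilizable models of [5] assume generalized feedback linearizability.

**Quadratic Lyapunov functions.** It is known that a change of coordinates can make the squared norm a Lyapunov function [6]. The additional ingredient here is identity (9), which also makes the input derivative of that function linear in the lifted state. This does not conflict with [7], which concerns global quadratic control Lyapunov functions of homogeneous bilinear models, where $B_0=0$.

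**Local and global obstructions.** The obstructions in [8], [9], [13] concern the existence of lifted models, and the one in [1] concerns matching the linearization at the equilibrium. Proposition 2 applies to models of any accuracy and restricts the shape of the certified region.

## 6 Examples

### 6.1 Inverted Pendulum on a Cart

With the cart acceleration as input, the normalized dynamics are
$$\dot x_1=x_2,\qquad\dot x_2=\sin x_1+u\cos x_1 .$$
*For $\mathbb U=\mathbb R$, a compact set has a certificate if and only if it lies in the strip $|x_1|<\pi/2$. The same holds for separated certificates.*

The origin is unstable without control, so any no-return function has $\mathcal L_fV\ge0$ at some nonzero point of $\Omega$. By (N3), $g$ has no zero in $\Omega$. Since $\Omega$ is connected, it lies in the strip. Proposition 2 now gives necessity.

Conversely, let $\zeta=\tan x_1$ and $h=(x_2+\sin x_1)/\cos x_1$. These are global coordinates on the strip, with $\mathcal L_gh=1$ and $\dot\zeta=(h-\zeta)/\cos x_1$. On a sublevel set of $h^2+\zeta^2$, take $\Psi=(h,\zeta,\varepsilon x)$, $B_0=(1,0,0,0)^\top$ and $u=-\kappa h$. Then $\|E\|\le\varepsilon$, and Proposition 1(a) applies for large $\kappa$ and then small $\varepsilon$.

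For $\mathbb U=[-1,1]$, the horizontal position is no longer a barrier. The stabilizer
$$k=-\tanh\big(2x_2+4\sin(x_1/2)\big)$$
vanishes on the invariant curve $x_2=-2\sin(x_1/2)$. Its domain of attraction therefore contains $(\pi,-2)$, where the pendulum passes through the bottom. Theorem 1 certifies a neighborhood of this state.

### 6.2 A Polynomial System with Constant Input Matrix

Let $p(s)=2s^3-9s^2+12s$ and consider
$$\dot x_1=f_1(x):=-x_1+20(x_1-p(x_2))^2,\qquad\dot x_2=u .$$
*This system is globally stabilizable by polynomial feedback, but $\mathbb K=[0,6]\times[-1,3]$ has no separated certificate.*

Put $e=x_1-p(x_2)$. Since $p(s)/s\ge15/8$, the function
$$U=\tfrac12x_1^2-x_1x_2+\int_0^{x_2}p(s)\,ds$$
is positive definite and proper. The feedback $u=(1+20(x_1-x_2))e$ gives
$$\dot U=-x_1(x_1-x_2)-e^2\le-\tfrac7{15}x_1^2+\tfrac8{15}|x_1||e|-e^2 .$$
The right side is negative definite in $(x_1,e)$. So the origin is globally asymptotically stable and locally exponentially stable. By Theorem 1, $\mathbb K$ has a certificate for every sufficiently large compact interval $\mathbb U=[-\bar u,\bar u]$.

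Now suppose that $V$ is a no-return function for $\mathbb K$. For $\eta\in(0,6]$, minimize $V$ over $\Omega\cap\{x_1=\eta\}$. At a minimizer, $\mathcal L_gV=0$, so $f_1\,\partial V/\partial x_1<0$ by (N1).

If $\partial V/\partial x_1<0$ there, some point with $x_1>\eta$ has a smaller value of $V$. Its sublevel set is connected and contains the origin, so it meets the line $x_1=\eta$, contrary to minimality. Hence $f_1<0$ at every minimizer, which forces $x_2\in(-1,3)$.

Let $I(\eta)$ be the convex hull of the minimizing values of $x_2$. Between two minimizers, (N2) fails in both directions, so $\mathcal L_fV<0$ and $f_1\ne0$ there. Thus $f_1(\eta,\cdot)<0$ on all of $I(\eta)$.

The map $I$ is upper semicontinuous. It therefore cannot cross a horizontal segment on which $f_1>0$. Note that $p$ has a local maximum $p(1)=5$ and a local minimum $p(2)=4$.

- For small $\eta$, the interval $I(\eta)$ lies below $1$.
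- Since $f_1(\eta,1)>0$ for $\eta\le4.5$, the interval $I(4.5)$ lies below $1$.
- Since $f_1(\eta,2)>0$ for $4.5\le\eta\le6$, the interval $I(6)$ lies below $2$.

But $p\le5$ on $(-\infty,2]$, so $f_1(6,\cdot)\ge14$ there. This is a contradiction, and Proposition 2 excludes every separated certificate.

## 7 Conclusions

With a compact input set and an input matrix of full column rank at the origin, the Koopman-based LMI is a necessary and sufficient test for exponential stabilizability by admissible $C^1$ feedback on a compact set, provided the dictionary is free. When drift and input uncertainties are bounded separately, convex certificates require a no-return function. For smooth single-input systems, its nondegenerate form is also sufficient.

Three questions remain open. The first is to find certifying dictionaries from data alone. The second is to characterize the sets certified by the norm-ball inequality (4) with unbounded inputs. The third is to extend Theorem 3 to several inputs.

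## A Proof of Lemma 3

Cut off $f$ and $g$ outside a neighborhood of $\mathbb X$. Consider the triples $(x_0,u,t)$ with $x_0\in\mathbb X$, $t\in[0,t_f]$, and $u$ measurable with values in the convex hull of $\mathbb U$. With the weak-$*$ topology on inputs, they form a compact metrizable space. The solution $x(t)$ of a control-affine system depends continuously on the triple [15, Chapter 2].

Let $\mathcal F$ consist of the scalar linear outputs at time $t$ of all systems (6) in which $\Lambda$ is diagonal and negative definite, $F_1,\dots,F_m$ are strictly lower triangular, and $Y$ is polynomial with $Y(0)=0$. If $y$ and $y'$ solve two such systems, then $(y,y',y\otimes y')$ solves a third. So $\mathcal F$ is an algebra of continuous functions.

For every $\lambda>0$, this algebra contains the components of
$$e^{-\lambda t}x_0\qquad\text{and}\qquad\int_0^te^{-\lambda s}u(t-s)\,ds .$$
The first family determines $x_0$, and also $t$ if $x_0\ne0$. The second determines the past input, extended by zero. Since (1) is time-invariant and $f(0)=0$, these data determine $x(t)$, and $x(t)=0$ when they all vanish.

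By the Stone–Weierstrass theorem, the closure of an algebra contains every continuous function that vanishes at its common zeros and agrees at the points it does not separate. Hence some output $C_Yy(t)$ approximates $x(t)$ uniformly within $\varepsilon_*/2$.

Append the block $\dot y'=-y'$ with $y'(0)=x_0-C_YY(x_0)$, and add $y'$ to the output. The output is now exact at $t=0$, and its error is at most $\varepsilon_*$.

Finally, multiply the $j$-th coordinate by $\theta^j$. This preserves $\Lambda$ and makes $F_1,\dots,F_m$ of order $\theta$. For small $\theta$, we get $2\Lambda+\nu\sum_{i\ge1}F_iF_i^\top\prec0$. ∎

## B Proof of Lemma 4

Cut off $g$ far from $\Omega$, so that its flow is complete. By compactness and nontrapping, there is $s_*>0$ such that no orbit segment of duration $s_*$ lies in $\Omega$. In particular, the set of pairs with $x\rightsquigarrow y$ is compact.

Write $a$ as a decreasing limit of continuous functions $a_j$. The compact sets $\{(x,y):x\rightsquigarrow y,\ a_j(x)\ge b(y)\}$ decrease to the empty set, so one of them is empty. After adding a small constant and smoothing, we obtain a bounded smooth function $\hat a$ on $\mathbb R^n$ with $a<\hat a$ on $\Omega$ and $\hat a(x)<b(y)$ whenever $x\rightsquigarrow y$.

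Let $\omega\ge0$ be smooth with zero set $\Omega$. For $p>0$, define
$$\begin{aligned}J(s,y)&=\int_0^s\omega(\varphi_{-t}(y))\,dt,\\ e_p(s,y)&=\exp\big(p\,\hat a(\varphi_{-s}(y))-p^2J(s,y)\big),\\ h_p(y)&=\frac1p\log\int_0^{s_*}e_p(s,y)\,ds .\end{aligned}$$
The function $h_p$ is smooth. We verify the three required inequalities for large $p$.

*Monotonicity.* Differentiating in $y$ gives $\mathcal L_ge_p=-\partial_se_p-p^2\omega(y)e_p$. For $y\in\Omega$, therefore,
$$\mathcal L_g\int_0^{s_*}e_p\,ds=e_p(0,y)-e_p(s_*,y).$$
This is positive for large $p$, because $J(s_*,\cdot)$ has a positive minimum on $\Omega$.

*Lower bound.* Integrating only over $[0,p^{-2}]$ gives $h_p\ge\hat a-O(p^{-1}\log p)$ on $\Omega$. Since $\hat a-a$ has a positive minimum, $h_p>a$ for large $p$.

*Upper bound.* The function $\max\{J(s,y),\ b(y)-\hat a(\varphi_{-s}(y))\}$ is lower semicontinuous on $[0,s_*]\times\Omega$. It is positive, because $J(s,y)=0$ implies $\varphi_{-s}(y)\rightsquigarrow y$. Let $\iota>0$ be its minimum. For large $p$ we get $e_p(s,y)\le e^{p(b(y)-\iota)}$, and so $h_p\le b-\iota+p^{-1}\log s_*<b$. ∎
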